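# Global convergence of a multi-threshold diffusion regularization for piecewise constant images under a null space condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-stopping diffusion can in principle get stuck at images with wrong edges. We prove that a variant of the adaptive nonlinear isotropic diffusion (A-NID) method of Hahn, Rigaud and Schmähl does not. The variant uses one threshold per dyadic scale, a total-variation flux and a box constraint. The true image is assumed piecewise constant, with length-regular edges and local contrast bounded from below. For any bounded linear operator satisfying a linear null space condition, and for a small enough threshold and fast enough decaying weights, all stationary points tend to the true image as the noise and the regularization parameters vanish. An explicit iteration then converges to it from every initial guess in the box. For piecewise $C^1$ edges we obtain a Hölder rate, with a small exponent, in two cases: limited-angle tomography with any aperture, and Fourier sampling on a sufficiently large finite family of lines. Both conclusions can fail if the number of thresholds stays bounded.

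## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be the disc of diameter 1 centred at the origin, and let $\mathscr A$ be a bounded linear operator from $L_2(\Omega)$ into a real Hilbert space. The task is to

$$\text{recover } f^\dagger \text{ from } g^\delta, \qquad\text{where } \|g^\delta-\mathscr Af^\dagger\|\le\delta .$$

Functions on $\Omega$ are always extended by zero. When $\mathscr A$ has a kernel or is severely ill-posed, the reconstruction rests on prior information. Here the prior is that $f^\dagger$ is piecewise constant and that its edges are not too faint.

Total variation [18] expresses piecewise constancy by a convex penalty. Non-convex methods go further and stop smoothing wherever they see an edge. This creates a circular dependence. A false edge switches off the smoothing that should remove it, and a true edge that has been missed is smoothed further.

### 1.1 Edge-stopping diffusion as a regularizer

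Perona and Malik [15] let the diffusivity decrease with the size of the gradient. Catté, Lions, Morel and Coll [6] evaluated it at $\nabla_\sigma f:=\nabla G_\sigma*f$, where $G_\sigma$ is the Gaussian of standard deviation $\sigma$. Scherzer and Weickert [19] studied the corresponding penalty. Hahn, Rigaud and Schmähl [10] combined several scales and thresholds, chosen from prior knowledge of the edge magnitudes, in the NID functional

$$\frac12\|\mathscr Af-g^\delta\|^2+\sum_{k=1}^K\gamma_k\int_\Omega p_k\big(|\nabla_{\sigma_k}f|^2\big)\,dx+\frac\alpha2\|f\|^2. \tag{1.1}$$

Their A-NID method takes gradient steps on a functional that changes during the iteration, with the aim of escaping bad local minima. They show that global minimizers of (1.1) form a regularization method, that gradient descent accumulates at stationary points, and that the A-NID gradients tend to zero under a descent condition. Whether the computed images approach $f^\dagger$ is left open.

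Related methods have the same gap. For total variation with solution-dependent weights, [11] proves uniqueness and convergence to a fixed point under a smallness condition. For the cumulative edge weighting of [9], a convergence theory is stated as open in [14]. Critical points of non-convex Tikhonov functionals converge to solutions that satisfy a generalized criticality condition [13], which need not single out $f^\dagger$. For non-convex reweighted least squares in sparse recovery, the guarantee in [7] is local. Convex total variation recovers the structure of $f^\dagger$ under a non-degenerate source condition [8]. We know of no result showing that an edge-stopping iteration reaches the true image from every initial guess.

### 1.2 The model and the results

Let $\mathcal C=\{f\in L_2(\Omega):0\le f\le1\}$ and $\sigma_k=2^{-k}$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. For a threshold $\lambda>0$ and weights $\gamma_k>0$ put

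$$E_k[f](x)=\frac{1}{\pi\sigma_k}\int_{B(x,\sigma_k)}|\nabla_{\sigma_k}f|\,dy,\qquad w_k[f]=\varphi\Big(\frac{E_k[f]}{\lambda}\Big),\qquad W[f]=\sum_{k=0}^K\gamma_kw_k[f].$$

The $k$-th diffusion therefore stops where the local mean of $|\nabla_{\sigma_k}f|$ exceeds $3\lambda/\sigma_k$. Freezing the diffusivity at $f$, as in [20], gives the convex functional

$$\mathscr T(h;f)=\frac12\|\mathscr Ah-g^\delta\|^2+\frac\alpha2\|h\|^2+\beta\int_{\mathbb R^2}W[f]\Big(\sqrt{\rho^2+|\nabla_\rho h|^2}-\rho\Big)dx .$$

Its gradient at $h=f$ is

$$V(f)=\mathscr A^*(\mathscr Af-g^\delta)+\alpha f-\beta\,1_\Omega\, G_\rho*\operatorname{div}\left(W[f]\frac{\nabla_\rho f}{\sqrt{\rho^2+|\nabla_\rho f|^2}}\right).$$

Throughout, the parameters are tied together by

$$0<\rho\le1,\qquad \delta\le\rho^2,\qquad\beta=\rho^3,\qquad\alpha=\rho^{7/2},$$

and we write $K(\rho)=\lfloor\log_2(1/\rho)\rfloor$. We call $f\in\mathcal C$ *stationary* if $\langle V(f),h-f\rangle\ge0$ for all $h\in\mathcal C$. Equivalently, $f$ minimizes $\mathscr T(\cdot\,;f)$ over $\mathcal C$.

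This model differs from [10] in three ways. The diffusivity multiplies the flux of Acar and Vogel [1], taken at the fine scale $\rho$, so $V$ is not defined as the gradient of one fixed energy. The number of thresholds grows. The gray values are constrained. Our results concern this variant and not (1.1).

Assume that $f^\dagger$ satisfies the edge condition (2.1) and that $\lambda$ is small enough.

1. If $\mathscr A$ satisfies the null space conditions of Section 3 and the weights decrease fast enough, then all stationary points with $K=K(\rho)$ tend to $f^\dagger$ as $\rho\to0$ (Theorem 3.2). An explicit iteration converges to $f^\dagger$ from every point of $\mathcal C$ (Theorem 4.1).
2. Suppose that the edges are piecewise $C^1$, and that $\mathscr A$ is a limited-angle Radon transform or samples the Fourier transform on a sufficiently large finite family of lines as in Section 5. Then $\gamma_k=2^{-qk}$ with $q$ large gives an error of at most $C(\delta+1/n)^{\theta/4}$ after $n$ steps, for some $\theta>0$ (Theorem 5.3).
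3. With a bounded number of thresholds, convergence or the Hölder rate fails for suitable images with a straight edge (Proposition 5.4).

The main step is a lower bound for $\langle V(f),f-f^\dagger\rangle$ that holds on all of $\mathcal C$. The diffusion at scale $k$ pushes in the wrong direction only where the detector $E_k$ errs. We bound those errors by the data misfit and by the diffusion at coarser scales, so the circular dependence becomes a triangular one. Following edges from coarse to fine scales is an old idea [4], which also underlies tree-based compressed sensing [3]. Here all scales act at once, and no detection has to be correct at the start.

Section 2 proves the lower bound. Sections 3 and 4 treat the stationary points and the iteration, and Section 5 treats tomography. Two longer proofs are given in the appendices.

## 2 A global lower bound for the diffusion

We assume that $0\ne f^\dagger\in\mathcal C\cap BV(\mathbb R^2)$. Write $J=\operatorname{supp}Df^\dagger$ and $d_J=\operatorname{dist}(\cdot,J)$. Our standing assumption is that, for some $L,s_0>0$,

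$$\begin{aligned}|Df^\dagger|(B(x,r))&\le Lr&&(x\in\mathbb R^2,\ r>0),\\ \inf_{c\in\mathbb R}\ \frac1{\pi r^2}\int_{B(x,r)}|f^\dagger-c|\,dy&\ge s_0&&(x\in J,\ 0<r\le1).\end{aligned}\tag{2.1}$$

The number $s_0$ is the prior on the edge magnitudes. Condition (2.1) holds if $f^\dagger$ is constant on each piece of a finite partition of the plane into Lipschitz domains. Corners and junctions are thus allowed. An inclusion that tapers to a cusp inside a constant background is not.

Constants $c,C>0$ may depend on $f^\dagger,\lambda,\varphi$ and $\mathscr A$, but never on $f,k,K,\rho$ or $\delta$.

**Lemma 2.1.** *There is $\lambda_0=\lambda_0(s_0,L)>0$ such that for each $\lambda\in(0,\lambda_0]$ there is $R\ge2$ with the following properties, for all $k\ge0$ and $|v|\le1$.*

1. *$E_k[f^\dagger]\ge5\lambda$ on $J$.*
2. *$E_k[v](x)<\lambda$ if $v$ is constant on $B(x,R\sigma_k)$.*
3. *$E_k[v]$ is $C2^k$-Lipschitz in $x$, and $E_k[\,\cdot\,](x)$ is a seminorm.*

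*Proof.* Item 2 follows from the decay of $\nabla G_1$, and item 3 from $\|\nabla^2G_\sigma\|_{L_1}\le C\sigma^{-2}$.

Suppose that no $\lambda_0$ satisfies item 1. After translating and rescaling, we get functions $0\le v_i\le1$ with $|Dv_i|(B(0,r))\le Lr$, with mean oscillation at least $s_0$ on $B(0,1)$, and with $E_0[v_i](0)\to0$. A subsequence converges in $L_1^{\rm loc}$ to some $v$, and $\nabla G_1*v=0$ on $B(0,1)$. By analyticity this holds everywhere. Since $\hat G_1$ has no zeros, $v$ is constant. This contradicts the oscillation bound. ∎

Fix $\lambda\le\lambda_0$ and $R$ from now on. For $f\in\mathcal C$ write $u=f-f^\dagger$ and $w_k=w_k[f]$, and put

$$F_k=\{E_k[u]>\lambda\},\qquad a_k=\int w_k|\nabla_\rho f|\,dx,\qquad b_k=2^k|F_k|.$$

The set $F_k$ is where the $k$-th detector may err. Lemma 2.1(2) gives $b_k\le C2^k$. Let $\nu_k$ be the measure with density $w_k|\nabla_\rho f|+2^k1_{F_k}$. Its mass is $a_k+b_k$. None of these quantities depends on the weights.

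**Lemma 2.2.** *There is $C_1\ge1$ such that, for all $f\in\mathcal C$ and $k\ge0$,*

$$\int w_k\frac{\nabla_\rho f\cdot\nabla_\rho u}{\sqrt{\rho^2+|\nabla_\rho f|^2}}\,dx\ \ge\ a_k-C_1b_k-C2^k\rho. \tag{2.2}$$

*Moreover, for every unit vector $e$ and every $\zeta\in C_c^\infty(\{d_J>R\sigma_k\})$,*

$$\Big|\int u\,\partial_e\zeta\,dx\Big|\le C\int\big(|\zeta|+\sigma_k|\partial_e\zeta|\big)\,d\nu_k+C\rho\|\zeta\|_{C^2}. \tag{2.3}$$

*Proof.* We have $s^2/\sqrt{\rho^2+s^2}\ge s-\min(s,\rho)$ for $s\ge0$. Also $\int\min(|\nabla_\rho f|,\rho)\,dx\le C\rho$, because $f$ is supported in $\Omega$. The left side of (2.2) is therefore at least $a_k-C\rho-\int w_k|\nabla_\rho f^\dagger|$. Since $w_k$ is $C2^k$-Lipschitz,

$$\int w_k|\nabla_\rho f^\dagger|\,dx\le\int G_\rho*w_k\,d|Df^\dagger|\le|Df^\dagger|(\{w_k>0\})+C2^k\rho .$$

If $x\in J$ and $w_k(x)>0$, then $E_k[f](x)<3\lambda$, so $E_k[u](x)>2\lambda$. Hence $B(x,c\sigma_k)\subset F_k$. By Fubini's theorem and (2.1),

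$$\pi c^2\sigma_k^2\,|Df^\dagger|(\{w_k>0\})\le\int_{F_k}|Df^\dagger|(B(y,c\sigma_k))\,dy\le Lc\sigma_k|F_k|.$$

This proves (2.2).

For (2.3), note that $\int f^\dagger\partial_e\zeta=0$. Replacing $f$ by $\tilde f=G_\rho*f$ changes $\int f\partial_e\zeta$ by at most $C\rho\|\zeta\|_{C^2}$. Next,

$$\int\tilde f\,\partial_e\zeta=-\int w_k\,\zeta\,\partial_e\tilde f+\int\tilde f\,\partial_e\big((1-w_k)\zeta\big).$$

On $\operatorname{supp}\zeta\setminus F_k$ we have $E_k[f]\le2\lambda$. There $w_k=1$, and $\nabla w_k=0$ almost everywhere. So the last integrand is bounded by $1_{F_k}(|\partial_e\zeta|+C2^k|\zeta|)$, which gives (2.3). ∎

Put $c_0=1/(2C_1+2)\le1/4$ and $\Phi=\sum_{k\le K}\gamma_k(a_k+b_k)$.

**Proposition 2.3.** *Suppose that there are numbers $\Lambda_{kj},\Lambda_k\ge0$ such that, for all $f\in\mathcal C$, $\rho\in(0,1]$ and $k\le K$,*

$$b_k\le\sum_{j<k}\Lambda_{kj}(a_j+b_j)+\Lambda_k\big(\|\mathscr Au\|+\rho\big). \tag{2.4}$$

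*Suppose also that*

$$\sum_{k=j+1}^K\gamma_k\Lambda_{kj}\le c_0\gamma_j\quad(0\le j<K),\qquad\sum_{k\le K}\gamma_k(\Lambda_k+2^k)\le S. \tag{2.5}$$

*Then, with $C$ depending also on $S$, every $f\in\mathcal C$ satisfies*

$$\langle V(f),u\rangle\ge\frac34\|\mathscr Au\|^2+\frac\beta2\Phi+\alpha\|u\|^2+\alpha\langle f^\dagger,u\rangle-C\rho^4. \tag{2.6}$$

*Proof.* Let $r=\|\mathscr Au\|$. Multiplying (2.4) by $\gamma_k$ and summing gives $\sum\gamma_kb_k\le c_0\Phi+S(r+\rho)$. By (2.2), the diffusion term contributes to $\langle V(f),u\rangle$ at least

$$\beta\Big(\Phi-(C_1+1)\sum\gamma_kb_k-C\rho\Big)\ge\frac\beta2\Phi-C\beta(r+\rho).$$

The data term contributes at least $r^2-\delta r$. Finally, $\delta r+C\beta(r+\rho)\le r^2/4+C\rho^4$. ∎

**Corollary 2.4.** *Suppose that (2.4) and (2.5) hold for every $K$ with the same $S$, and take $K=K(\rho)$. With the convention $\sup\emptyset=0$, put*

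$$\mu(\rho)=\sup\big\{|\langle f^\dagger,u\rangle|:\ f\in\mathcal C,\ \|\mathscr Au\|\le2\rho^{7/4},\ \Phi\le4\rho^{1/2}\big\}$$

*and $\eta(\rho)=\sup_{r\le\rho}\mu(r)+C\rho^{1/2}$. Then*

$$\langle V(f),u\rangle\ge\frac12\|\mathscr Au\|^2+\alpha\big(\|u\|^2-\eta(\rho)\big)\qquad\text{for all }f\in\mathcal C. \tag{2.7}$$

*In particular, every stationary point satisfies $\|f-f^\dagger\|^2\le\eta(\rho)$.*

*Proof.* If one of the two inequalities in the definition of $\mu$ fails, then $\frac14\|\mathscr Au\|^2+\frac\beta4\Phi>\alpha\ge\alpha|\langle f^\dagger,u\rangle|$. In all cases, therefore,

$$\alpha|\langle f^\dagger,u\rangle|\le\alpha\mu(\rho)+\tfrac14\|\mathscr Au\|^2+\tfrac\beta4\Phi .$$

Insert this into (2.6). At a stationary point, the choice $h=f^\dagger$ gives $\langle V(f),u\rangle\le0$. ∎

## 3 Stationary points under a null space condition

We now derive (2.4) from conditions on the kernel of $\mathscr A$.

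- $(\mathrm N_k)$ If $v\in\ker\mathscr A$, $|v|\le1$, and $v$ is locally constant on $\{d_J>R\sigma_{k-1}\}$, then $\sup E_k[v]<\lambda$.
- $(\mathrm N_\infty)$ If $v\in\ker\mathscr A$ is bounded and locally constant outside $J$, then $v=0$.

For $k=0$ we set $\sigma_{-1}=2$. The local constancy is then automatic, since $d_J\le1$ on $\Omega$.

Condition $(\mathrm N_k)$ concerns a linear problem. It says that if the edges were known at one scale, the data would determine the detector at the next scale up to $\lambda$. The conditions are trivial for injective operators. Section 5 verifies them for an operator with an infinite-dimensional kernel.

**Lemma 3.1.** *If $(\mathrm N_k)$ holds, there is $\Lambda_k\ge1$ such that, for all $f\in\mathcal C$ and $\rho\in(0,1]$,*

$$b_k\le\Lambda_k\big(a_{k-1}+b_{k-1}+\|\mathscr Au\|+\rho\big),\qquad\text{where }a_{-1}=b_{-1}=0 .$$

*Proof.* Otherwise, since $b_k$ is bounded, there are $f_i$ and $\rho_i$ for which $b_k>0$ and the bracket tends to zero. A subsequence of $u_i=f_i-f^\dagger$ converges weakly to some $v\in\ker\mathscr A$ with $|v|\le1$. By (2.3), $v$ is locally constant on $\{d_J>R\sigma_{k-1}\}$.

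The functions $\nabla G_{\sigma_k}(x-\cdot)$, $x\in\mathbb R^2$, form a precompact set in $L_2(\Omega)$. Hence $E_k[u_i]\to E_k[v]$ uniformly. By $(\mathrm N_k)$, the set $F_k$ is empty for large $i$, a contradiction. ∎

With these constants we choose any weights such that

$$\gamma_0=1,\qquad0<\gamma_k\le c_0\gamma_{k-1}/\Lambda_k. \tag{3.1}$$

**Theorem 3.2.** *Let $f^\dagger$ satisfy (2.1) and let $\lambda\le\lambda_0$. Stationary points exist for all parameters, and the following hold.*

1. *Fix $K$, and assume $(\mathrm N_k)$ and (3.1) for $k\le K$. If $\rho$ is small enough, then every stationary point $f$ satisfies, for $k\le K$,*
$$J\subset\{E_k[f]\ge3\lambda\}\subset\{d_J<R\sigma_k\}. \tag{3.2}$$
2. *Assume $(\mathrm N_k)$ and (3.1) for all $k$, assume $(\mathrm N_\infty)$, and take $K=K(\rho)$. Then (2.7) holds, and $\eta(\rho)\to0$ as $\rho\to0$. In particular, all stationary points converge to $f^\dagger$ in $L_2(\Omega)$, uniformly over data with $\delta\le\rho^2$.*

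*Proof.* Let $\mathscr S(f)$ be the minimizer of $\mathscr T(\cdot\,;f)$ over $\mathcal C$. Strong convexity bounds $\|\mathscr S(f)-\mathscr S(f')\|$ by a multiple of $\|W[f]-W[f']\|_\infty$. The map $W$ takes weakly convergent sequences to uniformly convergent ones. So $\mathscr S$ is continuous with precompact range, and Schauder's theorem gives a fixed point. This is a stationary point.

Lemma 3.1 gives (2.4) with $\Lambda_{k,k-1}=\Lambda_k$ and all other $\Lambda_{kj}=0$. By (3.1), $\gamma_k\le4^{-k}$ and $\gamma_k\Lambda_k\le c_0\gamma_{k-1}$. Hence (2.5) holds with $S$ independent of $K$.

1) At a stationary point, (2.6) gives $\Phi\le C\rho^{1/2}$. If $E_k[u]>2\lambda$ somewhere, then $b_k\ge c\sigma_k$ by Lemma 2.1(3). For small $\rho$ this is impossible for every $k\le K$. So $E_k[u]\le2\lambda$ everywhere, and (3.2) follows from Lemma 2.1.

2) We must show that $\mu(\rho)\to0$. Let $\rho_i\to0$, and let $f_i$ be admissible in the definition of $\mu(\rho_i)$. For each fixed $j$ we have $a_j+b_j\le4\rho_i^{1/2}/\gamma_j\to0$. By (2.3), every weak accumulation point of $u_i$ is locally constant outside $J$. It also lies in $\ker\mathscr A$, so it vanishes by $(\mathrm N_\infty)$. Thus $\langle f^\dagger,u_i\rangle\to0$. ∎

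Part 1 requires only finitely many conditions, so it can also be used with finitely many measurements.

## 4 Convergence of the adaptive iteration

As in A-NID, we take one gradient step on each functional of a changing sequence. The diffusivity is recomputed at every step, and new thresholds are added over time.

> **Algorithm 1.** Input: $g^\delta$ with $\delta\le1$, any $f_1\in\mathcal C$, and a step size $0<\tau\le\frac12\min(1,\|\mathscr A\|^{-2})$.
>
> For $n=1,2,\dots$
>
> 1. Set $\rho_n=\max(\delta^{1/2},n^{-1/4})$.
> 2. Form $V_n=V$ with $\rho=\rho_n$ and $K=K(\rho_n)$.
> 3. Set $f_{n+1}=\Pi\big(f_n-\tau V_n(f_n)\big)$, where $\Pi$ clips the values to $[0,1]$.

**Theorem 4.1.** *Under the hypotheses of Corollary 2.4, and with $m=\lceil n/2\rceil$, the iterates satisfy*

$$\|f_n-f^\dagger\|^2\le\eta(\rho_m)+C\rho_m^{1/2}+\exp\big(-2\tau\lfloor n/2\rfloor n^{-7/8}\big). \tag{4.1}$$

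*In particular, under the hypotheses of Theorem 3.2(2), $f_n\to f^\dagger$ in $L_2(\Omega)$ as $n\to\infty$ and $\delta\to0$ in any manner, uniformly in $f_1$.*

*Proof.* Put $u_n=f_n-f^\dagger$, $r_n=\|\mathscr Au_n\|$ and $\alpha_n=\rho_n^{7/2}$. The flux is bounded by $\sum\gamma_k\le S$, so the diffusion term in $V$ has norm at most $C\beta/\rho=C\rho^2$. Therefore

$$\|V_n(f_n)\|^2\le2\|\mathscr A\|^2r_n^2+C\rho_n^4 .$$

The map $\Pi$ is non-expansive and fixes $f^\dagger$. With (2.7) we get

$$\|u_{n+1}\|^2\le\|u_n\|^2-\tau r_n^2-2\tau\alpha_n\big(\|u_n\|^2-\eta(\rho_n)\big)+2\tau^2\|\mathscr A\|^2r_n^2+C\tau^2\rho_n^4 .$$

The terms containing $r_n$ have a non-positive sum. Hence

$$\|u_{n+1}\|^2\le(1-2\tau\alpha_n)\|u_n\|^2+2\tau\alpha_n\big(\eta(\rho_n)+C\rho_n^{1/2}\big).$$

Iterate this from $m$ to $n$. The last bracket is non-increasing in the index, $\|u_m\|\le1$, and $n^{-7/8}\le\alpha_i\le1$ for $i\le n$. This gives (4.1). ∎

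The bound does not deteriorate as $n$ grows, so no stopping rule is needed.

## 5 Application to tomography

### 5.1 Two incomplete data problems

Let $\Theta$ be any non-empty open arc of the unit circle, and let $(e_i)_{i\ge1}$ be a sequence in $\Theta$ that is dense in $\Theta$. Put

$$\Xi_N=\{le_i+me_i^\perp:\ 1\le i\le N,\ l,m\in\mathbb Z,\ |l|\le N\}.$$

This set lies on $N(2N+1)$ lines. Write $\hat v(\xi)=\int v(y)e^{-\mathrm i\xi\cdot y}dy$. We consider operators for which, with some $\kappa\in(0,1]$,

$$|\hat v(\xi)|\le C(1+|\xi|)\|\mathscr Av\|^\kappa\qquad(\xi\in\Xi_N,\ v\in L_2(\Omega),\ |v|\le1). \tag{5.1}$$

The first example is $\mathscr F_Nv=(\hat v(\xi))_{\xi\in\Xi_N}\in\ell_2$. It samples rotated bundles of parallel lines, as in PROPELLER MRI [16]. It is bounded by Parseval's identity and satisfies (5.1) with $\kappa=1$. Its kernel contains the real functions

$$\prod_{i\le N}\ \prod_{|l|\le N}(\partial_{e_i}-\mathrm il)\,U,\qquad U\in C_c^\infty(\Omega;\mathbb R). \tag{5.2}$$

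The second example is the limited-angle Radon transform

$$\mathscr R_\Theta v(e,z)=\int v(ze^\perp+te)\,dt,$$

with values in $L_2(\Theta\times\mathbb R)$. If $\Theta$ is shorter than a half circle, this operator is severely ill-posed [12]. Edges that are tangent to no measured ray are then microlocally invisible [17]. The general stability estimates for restricted Radon data in [2, 5] are logarithmic.

**Lemma 5.1.** *For every $N$, the operator $\mathscr R_\Theta$ satisfies (5.1).*

*Proof.* Let $\Gamma=\{re^\perp:r\ne0,\ e\in\Theta\}$. The Fourier slice theorem gives $\int_\Gamma|\hat v|^2|\xi|^{-1}d\xi\le C\|\mathscr R_\Theta v\|^2$. The function $\hat v$ is bounded by 1 and is 1-Lipschitz. So, whenever $B(\xi,1)\subset\Gamma$,

$$|\hat v(\xi)|^4\le C\int_{B(\xi,1)}|\hat v|^2\le C(1+|\xi|)\|\mathscr R_\Theta v\|^2 .$$

This covers all but finitely many points of $\Xi_N$.

Through each remaining point $\xi$, choose a line containing a segment of points of the first kind. On this line $\hat v$ extends to an entire function, bounded on each disc independently of $v$. The two-constants theorem bounds $|\hat v(\xi)|$ by a constant times a fixed positive power of the maximum of $|\hat v|$ on the segment. ∎

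### 5.2 Hölder rates

For these operators the constants in (2.4) grow only geometrically. The proof uses moments of $u$ along rays, a device known from local Radon inversion [2]. A transversal ray meets $J$ in boundedly many points, so boundedly many moments suffice at every scale.

**Proposition 5.2.** *Let $f^\dagger$ satisfy (2.1), let $J$ be contained in finitely many compact regular $C^1$ arcs, and let $\lambda\le\lambda_0$. There are integers $N_0$ and $M$ with the following property. If $\mathscr A$ satisfies (5.1) for some $N\ge N_0$, then there are $p\ge1$ and $C$ such that, for all $f\in\mathcal C$, $\rho\in(0,1]$ and $k\ge0$,*

$$b_k\le C\sum_{j<k}2^{p(k-j)}(a_j+b_j)+C2^{pk}\big(\|\mathscr Au\|+\rho\big). \tag{5.3}$$

*Moreover, for $k\ge1$ and smooth $h$,*

$$|\langle u,h\rangle|\le C\|h\|_{C^M}\Big[\sigma_k+\sigma_k^{-5}\Big(\sum_{j<k}(a_j+b_j)+\rho+\|\mathscr Au\|^\kappa\Big)\Big]. \tag{5.4}$$

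*Proof.* See Appendices A and B. ∎

These proofs use only that $u$ is supported in $\Omega$, that $|u|\le1$, and that (2.3) holds for the indices $j<k$. Applied to a null function, with $\nu_j=0$ and $\rho=0$, they show that such operators satisfy every $(\mathrm N_k)$ and $(\mathrm N_\infty)$.

**Theorem 5.3.** *Let $f^\dagger$, $\lambda$ and $\mathscr A$ be as in Proposition 5.2. This includes $\mathscr R_\Theta$ for every open arc $\Theta$, and $\mathscr F_N$ for $N\ge N_0$. There is $q_0$ such that the following hold for every $q\ge q_0$, with*

$$\gamma_k=2^{-qk},\qquad\theta=\frac{\kappa}{4(q+6)(M+1)},$$

*and with $C$ depending also on $q$ and $\tau$.*

1. *Every stationary point with $K=K(\rho)$ satisfies $\|f-f^\dagger\|\le C\rho^\theta$.*
2. *For every $f_1\in\mathcal C$ and $n\ge1$, Algorithm 1 satisfies $\|f_n-f^\dagger\|\le C(\delta+1/n)^{\theta/4}$.*
3. *The inclusions (3.2) hold for $f_n$ whenever $\sigma_k\ge C(\delta+1/n)^{\theta/4}$. In particular, the invisible edges are located to this accuracy.*

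*Proof.* Estimate (5.3) is (2.4) with $\Lambda_{kj}=C2^{p(k-j)}$ and $\Lambda_k=C2^{pk}$. Choose $q_0>p$ so that $C\sum_{i\ge1}2^{(p-q_0)i}\le c_0$. Then (2.5) holds for all $K$ with one $S$, and Corollary 2.4 applies.

It remains to bound $\mu(\rho)$. Let $f$ be admissible in its definition, and let $k\ge1$ be the least integer with $\sigma_k<\rho^{\kappa/(2q+12)}$. Then $k\le K(\rho)+1$, so

$$\sum_{j<k}(a_j+b_j)\le\sigma_k^{-q}\Phi\le4\sigma_k^{-q}\rho^{1/2}.$$

By (5.4) and the choice of $k$,

$$|\langle u,h\rangle|\le C\|h\|_{C^M}\big(\sigma_k+\sigma_k^{-q-5}\rho^{\kappa/2}\big)\le C\sigma_k\|h\|_{C^M}.$$

Take $h=G_\varepsilon*f^\dagger$ with $\varepsilon=\sigma_k^{1/(M+1)}$. Then $\|h-f^\dagger\|_{L_1}\le C\varepsilon$ and $\|h\|_{C^M}\le C\varepsilon^{-M}$. Hence $\mu(\rho)\le C\varepsilon\le C\rho^{2\theta}$, and so $\eta(\rho)\le C\rho^{2\theta}$.

Item 1 now follows from Corollary 2.4. Item 2 follows from (4.1), because $\rho_m\le2(\delta+1/n)^{1/4}$. Item 3 follows from $E_k[u]\le C\|u\|/\sigma_k$ and Lemma 2.1. ∎

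### 5.3 The role of the thresholds and discussion

The growth of $K$ cannot be dispensed with.

**Proposition 5.4.** *Let $f^\dagger$ satisfy (2.1) and let $\lambda\le\lambda_0$. Suppose that, in a disc $Q\subset\Omega$, the image $f^\dagger$ equals two different constants in $(0,1)$ on the two sides of a diameter with normal $\mathbf n$. Fix $K$ and the weights, let the data be exact, and let $f^\rho$ be any stationary point for the parameter $\rho$. Then, as $\rho\to0$:*

1. *If $\mathscr A=\mathscr F_N$ and $e_i\cdot\mathbf n\ne0$ for $i\le N$, then $\liminf\|f^\rho-f^\dagger\|>0$.*
2. *If $\mathscr A=\mathscr R_\Theta$ and $e\cdot\mathbf n\ne0$ on $\overline\Theta$, then $\rho^{-\vartheta}\|f^\rho-f^\dagger\|\to\infty$ for every $\vartheta>0$.*

*Proof.* We need only consider those $\rho$ for which $\|f^\rho-f^\dagger\|$ is so small that $E_k[f^\rho-f^\dagger]\le\lambda$ for $k\le K$. By Lemma 2.1, $W[f^\rho]$ then vanishes on $\{d_J\le2r\}$ for a fixed small $r>0$.

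Let $x_0$ be the centre of $Q$. Let $v\in C_c^\infty(B(x_0,r))$ be small enough that $h=f^\dagger-v\in\mathcal C$. Then $h$ is locally constant on $\{d_J>r\}$. Hence $\int W[f^\rho]|\nabla_\rho h|=O(\rho^m)$ for every $m$, uniformly in $v$. From $\mathscr T(f^\rho;f^\rho)\le\mathscr T(h;f^\rho)$ we obtain

$$2\|f^\rho-f^\dagger\|\ge\|f^\dagger\|^2-\|f^\rho\|^2\ge2\langle f^\dagger,v\rangle-\|v\|^2-\alpha^{-1}\|\mathscr Av\|^2-O(\rho^m).$$

1) The differential operator in (5.2) has non-zero principal symbol at $\mathbf n$. Its transpose therefore does not annihilate the step function near $x_0$. So some $v$ of the form (5.2) has $\langle f^\dagger,v\rangle>0$. A small multiple of this $v$ gives the claim.

2) Orient $\mathbf n$ towards the larger value, and take

$$v(y)=c\,\omega^{-1}\chi_0(y)\sin\big(\omega(y-x_0)\cdot\mathbf n\big),$$

where $\chi_0\ge0$ is a bump function with $\chi_0(x_0)>0$. For small $c$ and large $\omega$, one integration by parts gives $2\langle f^\dagger,v\rangle-\|v\|^2\ge c'\omega^{-2}$. Repeated integration by parts along the rays gives $\|\mathscr Av\|=O(\omega^{-m})$ for every $m$. The choice $\omega=\rho^{-\vartheta/4}$ yields $\|f^\rho-f^\dagger\|\ge c''\rho^{\vartheta/2}$. ∎

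The results have clear limits. We show that all stationary points are close to $f^\dagger$, not that there is only one. The admissible ranges of $\lambda$, $q$, $N$ and of the weights in (3.1) are one-sided, but they depend on the image and are not explicit. The exponent $\theta$ is small, and we do not claim that it is optimal. Piecewise smooth images are not covered, and we have not tested the method numerically.

## References

[1] R. Acar, C. R. Vogel, Analysis of bounded variation penalty methods for ill-posed problems, *Inverse Problems* 10 (1994).

[2] J. Andersson, J. Boman, Stability estimates with a priori bound for the inverse local Radon transform, arXiv:1405.3922.

[3] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde, Model-based compressive sensing, *IEEE Trans. Inform. Theory* 56 (2010).

[4] F. Bergholm, Edge focusing, *IEEE Trans. Pattern Anal. Mach. Intell.* 9 (1987).

[5] P. Caro, D. Dos Santos Ferreira, A. Ruiz, Stability estimates for the Radon transform with restricted data and applications, arXiv:1211.1887.

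[6] F. Catté, P.-L. Lions, J.-M. Morel, T. Coll, Image selective smoothing and edge detection by nonlinear diffusion, *SIAM J. Numer. Anal.* 29 (1992).

[7] I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, *Comm. Pure Appl. Math.* 63 (2010).

[8] Y. De Castro, V. Duval, R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization, arXiv:2307.03709.

[9] S. Gazzola, M. E. Kilmer, J. G. Nagy, O. Semerci, E. L. Miller, An inner-outer iterative method for edge preservation in image restoration and reconstruction, arXiv:1912.13103.

[10] B. N. Hahn, G. Rigaud, R. Schmähl, A class of regularizations based on nonlinear isotropic diffusion for inverse problems, arXiv:2108.10662.

[11] F. Lenzen, J. Lellmann, F. Becker, C. Schnörr, Solving QVIs for image restoration with adaptive constraint sets, arXiv:1407.0921.

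[12] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[13] D. Obmann, M. Haltmeier, Convergence analysis of critical point regularization with non-convex regularizers, *Inverse Problems* 39 (2023).

[14] T. Okunola, M. Pasha, M. E. Kilmer, An efficient cumulative edge-detection method for image reconstruction, arXiv:2603.15151.

[15] P. Perona, J. Malik, Scale-space and edge detection using anisotropic diffusion, *IEEE Trans. Pattern Anal. Mach. Intell.* 12 (1990).

[16] J. G. Pipe, Motion correction with PROPELLER MRI, *Magn. Reson. Med.* 42 (1999).

[17] E. T. Quinto, Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$, *SIAM J. Math. Anal.* 24 (1993).

[18] L. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, *Physica D* 60 (1992).

[19] O. Scherzer, J. Weickert, Relations between regularization and diffusion filtering, *J. Math. Imaging Vision* 12 (2000).

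[20] C. R. Vogel, M. E. Oman, Iterative methods for total variation denoising, *SIAM J. Sci. Comput.* 17 (1996).

## Appendix A. Proof of Proposition 5.2, estimate (5.3)

Let $\Omega^*=B(0,3/4)$ and $I=[-3/2,3/2]$, and let $\psi$ be the standard normal density on $\mathbb R$. Given $x\in\Omega^*$ and a direction $e$, we use the coordinates $y=x+ze^\perp+te$. For $y\in\Omega^*$ we have $z,t\in I$, and $\sin$ is a diffeomorphism on $I$.

**Lemma A.1.** *There are $M\ge2$, $c_1>0$ and finitely many open sets $U$ covering $\overline{\Omega^*}$, each equipped with two non-parallel directions from $(e_i)$, with the following property. If $x\in U$ and $e$ is one of these directions, there is $Z\subset I$ with $0\in Z$, $\#Z\le M$ and*

$$d_J(x+te)\ge c_1\operatorname{dist}(t,Z)\qquad(t\in I). \tag{A.1}$$

*Proof.* Fix $x_0$. Call $e$ bad if the line $x_0+\mathbb Re$ is tangent to one of the arcs at some point, endpoints included. The bad set is closed by compactness. Apart from the tangent directions at $x_0$ itself, bad directions are, up to sign, critical values of the $C^1$ map $y\mapsto(y-x_0)/|y-x_0|$ on the arcs. They form a null set by Sard's theorem. Hence two non-parallel $e_i$ are not bad.

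For such a direction $e$, the line meets each arc $\Sigma$ in finitely many points $y_m$. In a small disc $B(y_m,3r)$, the arc lies in the zero set of a $C^1$ function $\Psi$ with bounded gradient and $\partial_e\Psi\ge1$. For $x$ near $x_0$, $\Psi$ has a zero $x+t_me\in B(y_m,r)$, and

$$|t-t_m|\le|\Psi(x+te)|\le C\operatorname{dist}(x+te,\Sigma)\qquad\text{if }x+te\in B(y_m,r).$$

Outside these discs the line stays away from $\Sigma$, uniformly for $x$ near $x_0$. Let $Z$ consist of 0 and the projections onto $I$ of the $t_m$ from all arcs. Finally, pass to a finite subcover. ∎

**Lemma A.2.** *Given $M$, $\ell\ge1$ and $\varepsilon\in(0,1)$, there are $n$ and $C$ with the following property. For every $Z\subset\mathbb R$ with $0\in Z$ and $\#Z\le M$, there is a polynomial $P$ of degree at most $n$ such that*

$$|P-\psi|+|P'-\psi'|\le\varepsilon\ \text{ on }Z+[-\ell,\ell],\qquad|P|+|P'|\le C\big(1+\operatorname{dist}(\cdot,Z)\big)^n\ \text{ on }\mathbb R .$$

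*Proof.* Fix $r\ge0$. Choose a polynomial $P_0$, of degree $n_0$, that satisfies the first inequality with $\varepsilon/2$ on $[-r-\ell,r+\ell]$. Let $r'>r+\ell+1$, and suppose that $Z$ has no point with $r<|z|\le r'$. Order the points of $Z$ with $|z|>r'$ as $z_1,z_2,\dots$ by increasing modulus, and put

$$P(s)=P_0(s)\prod_i(1-s/z_i)^{m_i},\qquad m_i=2^{i-1}(n_0+1)=1+n_0+\sum_{j<i}m_j .$$

For complex $s$ with $|s-z_i|\le\ell+1$ we have $|P_0(s)|\le C|z_i|^{n_0}$. The quantity $|1-s/z_j|$ is at most $3|z_i|$ for $j<i$, at most $(\ell+1)/|z_i|$ for $j=i$, and at most 3 for $j>i$. So $|P(s)|\le C/r'$, with $C$ independent of $r'$ and $Z$. Cauchy's estimate gives the same bound for $P'$ on $z_i+[-\ell,\ell]$.

As $r'\to\infty$, the functions $\psi$ and $\psi'$ tend to zero on these intervals, and $P\to P_0$ in $C^1([-r-\ell,r+\ell])$, uniformly in $Z$. Thus the first inequality holds for a suitable $r'=r'(r)$.

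Set $r_0=0$ and $r_{i+1}=r'(r_i)$. One of the $M$ shells $r_i<|z|\le r_{i+1}$, $0\le i<M$, misses $Z$. This proves the first inequality for all $Z$, with bounded degree. The second follows because $|P|\le2$ on $[z-1,z+1]$ for each $z\in Z$, which bounds the Taylor coefficients of $P$ at $z$. ∎

We need two further inequalities.

**Decomposition by distance to $J$.** Choose smooth functions $0\le\chi_j\le1$, supported in $\{d_J>R\sigma_j\}$ and equal to 1 on $\{d_J\ge2R\sigma_j\}$, with $|\nabla^m\chi_j|\le C2^{mj}$ for $m\le2$. Choose $\chi\in C_c^\infty(\Omega^*)$ equal to 1 near $\overline\Omega$. Since $R\ge2$, the function $\chi_0$ vanishes on $\Omega^*$. Thus, for $k\ge1$,

$$\chi=\chi(1-\chi_{k-1})+\sum_{j=1}^{k-1}\chi(\chi_j-\chi_{j-1}).$$

Multiply a smooth function $\zeta$ by this identity. Use $|u|\le1$ for the first term and (2.3) for the others. With $\sigma=\sigma_k$ and $J_j=\Omega^*\cap\{d_J\le4R\sigma_j\}$, we get

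$$\begin{aligned}\Big|\int u\,\partial_e\zeta\Big|\le{}&C\int_{J_k}\Big(\frac{|\zeta|}\sigma+|\partial_e\zeta|\Big)dy+C\sum_{j<k}\int_{J_j}\big(|\zeta|+\sigma_j|\partial_e\zeta|\big)d\nu_j\\&+C\rho\sigma^{-2}\|\zeta\|_{C^2(\Omega^*)}.\end{aligned}\tag{A.2}$$

**Moments along rays.** Let $e=e_i$ with $i\le N$, let $\phi$ be smooth and supported in $[-1,1]$, and let $T$ be a trigonometric polynomial of degree at most $N$. Expand $\phi$ in a Fourier series of period $2\pi$. All frequencies of $\phi(z)T(t)$ then lie in $\Xi_N$, and (5.1) gives

$$\Big|\int u\,\phi(z)T(t)\,dy\Big|\le C\|\phi\|_{C^3}\|T\|_\infty\|\mathscr Au\|^\kappa. \tag{A.3}$$

**Reduction to a pointwise bound.** Let $\sigma=\sigma_k$. We will find $k_0$ such that, for $k\ge k_0$, there is $Y\ge0$ with

$$\sigma|\nabla_\sigma u|\le\frac\lambda2+Y,\qquad\int Y\,dx\le C\sigma\Big[\sum_{j<k}2^{p(k-j)}(a_j+b_j)+2^{pk}\big(\|\mathscr Au\|+\rho\big)\Big]. \tag{A.4}$$

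For $x\in F_k$, the mean of $Y$ over $B(x,\sigma)$ then exceeds $\lambda/2$. So $\frac\lambda2|F_k|\le\int Y$, which is (5.3). In what follows, $p$ is increased finitely many times.

For large $k_0$ we can take $Y=0$ outside $\Omega^*$, by Gaussian decay. For $x\in\Omega^*$ we have

$$\sigma\,\partial_e(G_\sigma*u)(x)=-\int u\,\partial_e\zeta_0\,dy,\qquad\zeta_0(y)=\sigma G_\sigma(y-x)=\sigma^{-1}\psi(z/\sigma)\psi(t/\sigma).$$

**Step 1: points far from $J$.** Suppose that $d_J(x)\ge R'\sigma$. Apply (A.2) to $\zeta_0$ in the two coordinate directions. For a fixed large $R'$, the first term is at most $\lambda/4$. The integral with respect to $x$ of the $j$-th summand is at most

$$C(\sigma+\sigma_j)(a_j+b_j)\le C\sigma2^{k-j}(a_j+b_j).$$

The last term is at most $C\rho\sigma^{-5}$. This gives (A.4) on this region.

**Step 2: points near $J$.** Suppose that $d_J(x)<R'\sigma$ and $x\in U$. Let $e$ be one of the two directions of $U$, and let $Z$ be as in Lemma A.1. There is a fixed $\varepsilon_0>0$ such that it suffices to bound each of the two directional derivatives by $4\varepsilon_0$, plus terms that are admissible for $Y$.

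Let $\phi(z)$ be $\sigma^{-1}\psi(z/\sigma)$ multiplied by a smooth cutoff at scale $\sigma$, equal to 1 for $|z|\le R''\sigma$ and to 0 for $|z|\ge2R''\sigma$. Put $s=\sigma^{-1}\sin t$. Taylor's formula and Gaussian decay give

$$\big|\partial_t\big(\psi(t/\sigma)-\psi(s)\big)\big|\le C\sigma\qquad(t\in I).$$

Choose first $R''$ and then $k_0$ large, with $2R''\sigma_{k_0}\le1$, so that replacing $\zeta_0$ by $\phi(z)\psi(s)$ changes $\int u\,\partial_e\zeta_0$ by at most $2\varepsilon_0$.

Put $\ell=\max\{1,(4R+2R'')/c_1\}$. By (A.1), on $J_j\cap\{\phi(z)\ne0\}$ with $j\le k$,

$$\operatorname{dist}(s,\sigma^{-1}\sin Z)\le\sigma^{-1}\operatorname{dist}(t,Z)\le\ell\,2^{k-j}. \tag{A.5}$$

Take $P$ from Lemma A.2 for the set $\sigma^{-1}\sin Z$, and apply (A.2) to $\zeta=\phi(z)(\psi-P)(s)$. We estimate its three terms.

- By (A.5) with $j=k$, the first term is at most $CM\ell\varepsilon$. Fix $\varepsilon$ so that this is at most $\varepsilon_0$. This also fixes the degree bound $n$.
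- By (A.5) and the growth bound for $P$, the $j$-th summand is at most
$$C2^{(n+1)(k-j)}\int\phi\big((y-x)\cdot e^\perp\big)\,d\nu_j(y).$$
By (A.1), each line parallel to $e$ meets $U\cap\Omega^*\cap\{d_J<R'\sigma\}$ in a set of length at most $2MR'\sigma/c_1$. Since $\int\phi\le1$, the integral of the summand over these points $x$ is at most $C\sigma2^{(n+1)(k-j)}(a_j+b_j)$.
- The coefficients of $P$ are bounded, since 0 is a node. So the last term is at most $C\rho\sigma^{-p}$.

It remains to treat $\int u\,\phi(z)\,\partial_t[P(\sigma^{-1}\sin t)]\,dy$. Let $N_0$ exceed $n$, $M$, and the indices of all directions in Lemma A.1. By (A.3) and Young's inequality, this integral is at most

$$C\sigma^{-n-4}\|\mathscr Au\|^\kappa\le\varepsilon_0+C\sigma^{-p}\|\mathscr Au\|$$

in absolute value. Summing over the finitely many pairs $(U,e)$ proves (A.4). Note that $k_0$ does not depend on $N$ or $\mathscr A$.

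**Step 3: the scales $k<k_0$.** The functions $\chi\,\sigma_k\nabla G_{\sigma_k}(x-\cdot)$, for $x\in\mathbb R^2$ and $k<k_0$, are bounded in $C^3$. Expand them in double Fourier series in the frame $(e_1,e_1^\perp)$, and truncate at $|l|,|m|\le N_0$. After enlarging $N_0$, the uniform error is at most $\lambda/4$. By (5.1),

$$E_k[u]\le\lambda/4+C\|\mathscr Au\|^\kappa .$$

So either $b_k=0$ or $\|\mathscr Au\|\ge c$. Since $b_k\le C2^{k_0}$, both cases give $b_k\le C\|\mathscr Au\|$. This completes the proof of (5.3). ∎

## Appendix B. Proof of Proposition 5.2, estimate (5.4)

By a partition of unity, we may assume that $h$ is supported in $U\cap\Omega^*$ for one of the sets $U$ of Lemma A.1. We may also assume that $\|h\|_{C^M}\le1$. Let $e$ be a direction of $U$ and let $\sigma=\sigma_k$. Let $\phi$ be a smooth probability density supported in $[-\sigma,\sigma]$, with $\|\phi\|_{C^m}\le C\sigma^{-m-1}$ for $m\le3$.

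Up to a uniform error $C\sigma$, the function $h$ equals

$$y\mapsto\int\phi(y\cdot e^\perp-a)\,h\big(ae^\perp+(y\cdot e)e\big)\,da .$$

Only values of $a$ for which the line $ae^\perp+\mathbb Re$ meets $U\cap\Omega^*$ contribute, and they lie in a bounded interval. Fix such a value, and choose a point $x\in U\cap\Omega^*$ on that line. In the coordinates centred at $x$, the integrand is

$$\phi(z)H'(t),\qquad H(t)=\int_0^th(x+t'e)\,dt' .$$

It suffices to bound $\int u\,\phi(z)H'(t)\,dy$ by $C$ times the square bracket in (5.4).

Let $Z$ be as in Lemma A.1, and let $P$ be the Lagrange interpolant of $H\circ\arcsin$ at the nodes $\sin Z$. Its degree is less than $M$. Divided differences are bounded by derivatives, so Newton's formula shows that the coefficients of $P$ are bounded independently of $Z$. Hence $H-P\circ\sin$ is bounded in $C^2(I)$. It vanishes on $Z$, so

$$|H(t)-P(\sin t)|\le C\operatorname{dist}(t,Z).$$

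Apply (A.2) to $\zeta=\phi(z)\big(H(t)-P(\sin t)\big)$. On $J_k\cap\{\phi(z)\ne0\}$, inequality (A.1) gives $\operatorname{dist}(t,Z)\le C\sigma$. The first integrand in (A.2) is therefore at most $C\phi(z)$, and $t$ ranges over a set of length at most $C\sigma$. So the first term is at most $C\sigma$. The other terms are at most

$$C\sigma^{-1}\sum_{j<k}(a_j+b_j)+C\rho\sigma^{-5}.$$

Finally, (A.3) gives

$$\Big|\int u\,\phi(z)\,\partial_t[P(\sin t)]\,dy\Big|\le C\sigma^{-4}\|\mathscr Au\|^\kappa .$$

Adding these bounds and integrating over $a$ proves (5.4). ∎
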